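\documentclass[12pt,twoside]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\B}{\mathbb{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Km}{\mathit{Km}}

\begin{document}

\title{\bf Universally Dominant Priors\\ without Short Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Solomonoff's prior dominates every enumerable semimeasure, and the
machine that generates it has programs of optimal length for all
strings. Wood, Sunehag and Hutter showed that some universally
dominant enumerable semimeasures are not Solomonoff priors. Their
example can still be chosen to have a generator with optimal program
lengths. We construct one that has no such generator. Every monotone
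machine with exactly this output distribution lacks a finite program
for some computable sequence. For every large $n$, it also needs at
least $n-4$ bits for some string of length $n$ and complexity
$K(n)+O(1)$. This is the worst possible behaviour, up to additive
constants. We further show that, for monotone machines in Levin's
sense, the gap inequality satisfied by Solomonoff priors limits the
unavoidable loss to $\log n+O(\log\log n)$ bits, and that the leading
term cannot be reduced.
\end{abstract}

\tableofcontents

\section{Introduction}

A monotone machine supplied with fair coin flips prints a random
string. By a theorem of Levin \cite{ZL}, the output distributions of
such machines are precisely the enumerable semimeasures. A machine is
also a description method, since a finite input that forces a given
output is a program for that output. Solomonoff's construction
\cite{Sol} is as good as possible in both respects. The distribution
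of a universal machine dominates all the others, and its programs are
shortest up to a constant.

Wood, Sunehag and Hutter \cite{WSH} compared the class $\U_M$ of
Solomonoff priors with the class $\U_\delta$ of universally dominant
enumerable semimeasures. They identified $\U_M$ with the class of
universal mixtures. They also proved that each $M\in\U_M$ satisfies,
for some $c>0$, the \emph{gap inequality}
\begin{equation}\label{eq:wsh}
 M(x)-M(x0)-M(x1)\ \ge\ c\,2^{-K(\ell(x))}M(x)
 \qquad\forall x\in\B^*.
\end{equation}
Removing the gap at the empty string then gave them a member of
$\U_\delta\setminus\U_M$.

That separation depends on requiring machines to be universal by
adjunction. A common weaker requirement is \emph{optimality}: the
machine should have shortest programs up to a constant. The example
of \cite{WSH}, when built from a Solomonoff prior, is the
distribution of an optimal machine (Section~\ref{sec:def}). One might
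therefore expect their equivalence theorem to extend, with every
universally dominant prior generated by some optimal machine.

We show that it does not, and measure the failure. Call a machine a
\emph{generator} of its output distribution. In
Section~\ref{sec:main} we construct $\delta\in\U_\delta$ such that
every generator of $\delta$
\begin{itemize}
\item has no finite program for some computable sequence, and
\item for every large $n$, needs at least $n-4$ bits for some string
of length $n$ and complexity $K(n)+O(1)$.
\end{itemize}
No string of length $n$ has complexity below $K(n)-O(1)$, and every
member of $\U_\delta$ has a generator that needs only $n+O(1)$ bits.
So the second statement is sharp.

Inequality \eqref{eq:wsh} removes most of this loss. For machines in
Levin's sense, every $\delta\in\U_\delta$ that satisfies it has a
generator whose programs are within $\log n+2\log\log n+O(1)$ bits of
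optimal (Section~\ref{sec:upper}). For some such $\delta$, every
generator loses at least $K(n)-6\log K(n)-O(1)$ bits on some string
of each large length $n$ (Section~\ref{sec:log}). In that section we
also allow a generator to have relative error below $2^{-k}$. The
worst-case loss over $\U_\delta$ is then $k-O(\log k)$ bits, up to a
constant depending on the prior.

The closest earlier results are the following. Sterkenburg
\cite[Proposition~2.2]{Ste} showed that every enumerable semimeasure
has \emph{some} generator that is not even weakly universal. Our
lower bounds apply to \emph{all} generators. Young \cite{You}
observed that a generator of the example in \cite{WSH} cannot emulate
the silent machine. (He calls a machine optimal when its distribution
is dominant. Here the word always refers to program length.) G\'acs
\cite{Gac} and Day \cite{Day} proved that monotone complexity exceeds
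$-\log M$ by an unbounded amount. That does not decide our question,
since $M$ itself has an optimal generator. We do take from G\'acs the
view of a machine as an allocator of input space that can be forced
to fragment it. Our upper bound adapts the interval method for
measures \cite{Lev,HH}. The use of a gap as a safety margin for
rounding a semimeasure appears in Barmpalias and Shen's account of an
argument of Levin \cite{BS}.

Writing $\U_{\rm opt}$ for the members of $\U_\delta$ that have an
optimal generator, we arrive at the following picture:
\[
 \underset{\text{Solomonoff priors}}{\U_M}
 \quad\overset{\text{\cite{WSH}}}{\subsetneq}\quad
 \underset{\text{optimally generated}}{\U_{\rm opt}}
 \quad\overset{\text{Theorem \ref{thm:main}}}{\subsetneq}\quad
 \underset{\text{universally dominant}}{\U_\delta}
\]

\section{Definitions}\label{sec:def}

We write $\B^*$ for the finite binary strings, $\epsilon$ for the
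empty string and $\ell(x)$ for the length of $x$. The cylinder
$\Gamma_p$ consists of the infinite sequences that begin with $p$,
and $|A|$ is the uniform measure of a set $A$ of sequences. A string
counts as an extension of itself. Logarithms are to base $2$, and
\emph{enumerable} means lower semicomputable.

\begin{definition}
A \emph{semimeasure} is a function $\nu:\B^*\to[0,1]$ with
$\nu(x)\ge\nu(x0)+\nu(x1)$ for all $x$. Given
$\gamma:\mathbb N\to[0,1]$, we say that $\nu$ \emph{has gap} $\gamma$
if
\[
 \nu(x)-\nu(x0)-\nu(x1)\ge\gamma(\ell(x))\,\nu(x)
 \qquad\forall x\in\B^*.
\]
An enumerable semimeasure $\delta$ is \emph{universally dominant},
written $\delta\in\U_\delta$, if for each enumerable semimeasure
$\nu$ there is $c>0$ with $\delta\ge c\nu$.
\end{definition}

For a monotone machine $V$, let $A_x^t$ be the set of infinite inputs
on which the output after $t$ steps begins with $x$, and let
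$A_x=\bigcup_tA_x^t$. We use only the following properties. Each
$A_x^t$ is a finite union of cylinders, computable from $x$ and $t$.
It grows with $t$, and $A^t_{x0}$ and $A^t_{x1}$ are disjoint subsets
of it. These properties hold both for the tape machines of
\cite{WSH} and for Levin's machines \cite{Lev}, which are consistent
computably enumerable sets of input--output pairs. Conversely, any
family with these properties gives the sets $A_x$, $x\ne\epsilon$, of
a machine. The machine searches through all $(x,t)$ and extends its
output to $x$ whenever it finds its input in $A_x^t$. We fix an
effective list $V_0,V_1,\dots$ of all machines.

\begin{definition}[Generators and programs]
Put $\lambda_V(x):=|A_x|$. The machine $V$ is a \emph{generator} of
$\nu$ if $\lambda_V(x)=\nu(x)$ for all $x\ne\epsilon$. A string $p$
is a \emph{program} for $x$ if $\Gamma_p\subseteq A_x$. It is a
program for an infinite sequence if it is one for every prefix of
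that sequence. The least length of a program for $x$ is $L_V(x)$.
\end{definition}

Let $\Km_V(x)$ be the least length of a finite input on which $V$
outputs an extension of $x$. Then $L_V\le\Km_V$, so our lower bounds
hold for $\Km_V$ in both machine models. By compactness,
$W=\{(p,x):\Gamma_p\subseteq A_x\}$ is a Levin machine, and it has
$\lambda_W=\lambda_V$ and $\Km_W=L_V$. Upper bounds on $L_V$ are thus
upper bounds on program length in Levin's model. They need not bound
the number of bits that a tape machine reads.

Fix a machine $U$ that is universal by adjunction, meaning that it
runs each $V_e$ after reading a prefix code for $e$. Put
$M:=\lambda_U$ and $\Km:=\Km_U$. With $K$ denoting prefix complexity,
we have $-\log M\le\Km\le K+O(1)$.

\begin{definition}[Optimal machine]
A machine $V$ is \emph{optimal} if $\Km_V\le\Km+O(1)$.
\end{definition}

An optimal machine has a program for every computable sequence.
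Indeed, the prefixes have programs of bounded length, and one of
these serves infinitely many prefixes.

Consider the machine that reads a bit $b$, prints it, and then runs
$U$ on the remaining input. If the first output bit of $U$ is $b$, it
copies the rest of the output of $U$. This machine is optimal. Its
distribution is $\frac12$ on strings of length one and $M/2$ on
longer strings, which is the example of \cite[Theorem~16]{WSH} built
from $M$. Hence $\U_M\subsetneq\U_{\rm opt}$.

We use three standard theorems \cite{LV,DH}.
\begin{itemize}
\item \emph{Levin's theorem.} Every enumerable semimeasure has a
generator.
\item \emph{The Kraft--Chaitin theorem.} Suppose that lengths
$n_1,n_2,\dots$ arrive one at a time, with
$\sum_i2^{-n_i}\le\frac12$. Each can be effectively answered on
arrival by a string of that length beginning with $1$, so that the
answers are pairwise incomparable.
\item \emph{The coding theorem.} If $q\ge0$ is enumerable and
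$\sum_xq(x)\le1$, then $K(x)\le-\log q(x)+O(1)$.
\end{itemize}
We also use that $K(n)\to\infty$, that
$K(n)\le\log n+2\log\log n+O(1)$, and that $K(n)\ge\log n$ for
infinitely many $n$.

\section{A gap guarantees short programs}\label{sec:upper}

We begin with what can be achieved. Dominance alone provides
programs that spell out their output.

\begin{lemma}\label{lem:copy}
Every $\delta\in\U_\delta$ has a generator $V$ with
$\Km_V(x)\le\ell(x)+O(1)$.
\end{lemma}
\begin{proof}
Choose an integer $c\ge1$ with $\delta(x)\ge2^{-c-\ell(x)}$ for all
$x$. Then $(\delta(x)-2^{-c-\ell(x)})/(1-2^{-c})$ is an enumerable
semimeasure, and so has a generator $T$. Let $V$ read $c$ bits. If
they are all zero it copies the remaining input, and otherwise it
runs $T$ on that input.
\end{proof}

A gap allows much more. Inputs that produce $x$ but are not yet
committed to a further bit can be stored, and passed to $x0$ or $x1$
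in whole intervals.

\begin{theorem}\label{thm:upper}
Let $\gamma:\mathbb N\to(0,\frac12]\cap\mathbb Q$ be computable and
non-increasing. Every enumerable semimeasure $\nu$ with gap $\gamma$
has a generator $V$ with
\[
 L_V(x)\le-\log\nu(x)-\log\gamma(\ell(x))+7\qquad\forall x\in\B^*.
\]
\end{theorem}
\begin{proof}
Take computable, non-negative, rational approximations
$\phi_t\nearrow\nu$, where $\phi_t$ vanishes on strings of length at
least $t$. Let $\nu_t$ also vanish there, and for shorter strings put
\[
 \nu_t(x):=\max\Big\{\phi_t(x),\
 \frac{\nu_t(x0)+\nu_t(x1)}{1-\gamma(\ell(x))}\Big\}.
\]
Backward induction gives $\phi_t\le\nu_t\le\nu_{t+1}\le\nu$. Pass
from $\nu_t$ to $\nu_{t+1}$ by raising one value at a time, shorter
strings first. The current function, which we call $\rho$, then
always has gap $\gamma$.

Put $\kappa_n:=\gamma(n)/6$. For each $x$, of length $n$ say, we keep
a finite list of disjoint half-open rational intervals, called
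\emph{blocks}. Lists only grow at the end. Let $u_i$ be the total
length of the first $i$ blocks of $x$, and let $S_x$ be the initial
portion of the list that has total length $\rho(x)$. We maintain
three conditions.
\begin{enumerate}
\item The list is empty while $\rho(x)=0$. Afterwards its total
length is at least $\rho(x)$, and $0<u_1\le\kappa_n\rho(x)$.
\item For $i\ge2$ we have
$1+\kappa_n\le u_i/u_{i-1}\le(1+\kappa_n)^2$.
\item The blocks in some initial segment of the list have been handed
on, each to one child of $x$, and they all lie in $S_x$. The list of
a child $y$ is obtained by cutting up the blocks handed to it. Its
total length is at most $\rho(y)+3\kappa_n\rho(x)$.
\end{enumerate}
By the first two conditions, block $i$ has length at least
$\kappa_nu_{i-1}$. If $u_{i-1}\le\rho(x)$, it has length at most
$3\kappa_n\rho(x)$.

For $x=\epsilon$ use the intervals $[u_{i-1},u_i)$, where $u_1$ is
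$\kappa_0$ times the first positive value of $\rho(\epsilon)$ and
$u_i=(1+\kappa_0)u_{i-1}$ for $i\ge2$. Thus
$S_\epsilon=[0,\rho(\epsilon))$.

Suppose that $\rho(y)$ has just been raised, where $y$ is a child of
$x$. While the list of $y$ has total length $u'<\rho(y)$, hand it the
next block of $x$. This is possible because the total length $u$
already handed on by $x$ satisfies
\[
 u\le\rho(x0)+\rho(x1)+3\kappa_n\rho(x)\le\rho(x)-3\kappa_n\rho(x).
\]
So the next block exists, lies in $S_x$, and has length
$l\le3\kappa_n\rho(x)$. This preserves condition 3.

We also have $l\ge\kappa_nu\ge\kappa_{n+1}u'$. If $u'=0$, first cut
off a piece of length $\min\{l/2,\kappa_{n+1}\rho(y)\}$ as the first
block of $y$. In either case, appending what remains would multiply
the total length of the list of $y$ by at least $1+\kappa_{n+1}$. Cut
off pieces that each multiply it by exactly $1+\kappa_{n+1}$, until
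the remaining factor is at most $(1+\kappa_{n+1})^2$, and then append
the remainder. This preserves conditions 1 and 2.

Let $A_x^t$ be the union of the $\Gamma_p$ with $\ell(p)\le t$ whose
dyadic intervals lie in $S_x$ when $\rho=\nu_t$. These sets define a
generator $V$ of $\nu$.

Finally, let $\nu(x)>0$ and consider a time when
$\rho(x)\ge\nu(x)/2$. Take the last $i$ with $u_i\le\rho(x)$. Then
$i\ge1$ and $\rho(x)\le(1+\kappa_n)^2u_i$. Block $i$ lies in $S_x$
and has length at least
\[
 \frac{\kappa_nu_i}{1+\kappa_n}
 \ge\frac{\kappa_n\rho(x)}{(1+\kappa_n)^3}
 \ge\frac{\gamma(n)\nu(x)}{24}.
\]
It contains a dyadic interval of at least a quarter of its length,
and $96<2^7$.
\end{proof}

\begin{corollary}\label{cor:upper}
If $\delta\in\U_\delta$ satisfies the gap inequality \eqref{eq:wsh},
then it has a generator $V$ with
\[
 L_V(x)\le\Km(x)+\log n+2\log\log n+O(1),\qquad n=\ell(x)\ge2.
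\]
\end{corollary}
\begin{proof}
For a small rational $c'>0$, the semimeasure $\delta$ has gap
$c'/((n+2)\lceil\log(n+2)\rceil^2)$. Dominance gives
$-\log\delta\le\Km+O(1)$.
\end{proof}

\section{Sieving the inputs of a machine}\label{sec:sieve}

All our lower bounds come from one procedure. It sends mass down a
short path to a target string and watches which inputs a machine
assigns to that mass. When the machine starts to fill a cylinder, the
procedure diverts mass into side branches, and part of the cylinder
has to go with it.

The difficulty is that our semimeasure must be dominant whether or
not the machine responds. We must therefore follow every increase of
$M$, and the machine can exploit these increases. We give up an
attempt when they become too large, and charge its cost to $M$.

Put $\mu:=2^{-10}M$, and fix computable rational semimeasures
$\mu_t\nearrow\mu$. The \emph{weight} of a function
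$\beta:\B^*\to[0,\infty)$ is the supremum of $\sum_{u\in S}\beta(u)$
over prefix-free sets $S$.

\begin{definition}[Closure]
Let $\beta$ be enumerable with weight at most $\frac14$, and let
$\gamma\ge0$ be enumerable with $\sum_n\gamma(n)\le\frac12$. The
\emph{$\gamma$-closure} of $\beta$ is
\[
 \delta(x):=\sup_S\ \sum_{u\in S}\max\{\beta(u),\mu(u)\}
 \prod_{i=\ell(x)}^{\ell(u)-1}(1+\gamma(i)),
\]
where $S$ ranges over finite prefix-free sets of extensions of $x$.
\end{definition}

\begin{lemma}\label{lem:closure}
The closure $\delta$ belongs to $\U_\delta$, has gap $\gamma/2$, and
satisfies
\begin{equation}\label{eq:rec}
 \delta(x)=\max\big\{\beta(x),\ \mu(x),\
 (1+\gamma(\ell(x)))(\delta(x0)+\delta(x1))\big\}.
\end{equation}
If $\beta(x)\ge2\mu(x)$ and $\beta$ vanishes on the proper extensions
of $x$, then $\delta(x)=\beta(x)$.
\end{lemma}
\begin{proof}
All the products are at most $e^{1/2}<2$. This gives the last claim,
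and also $\delta\le2(\frac14+2^{-10})<1$. Either $S=\{x\}$ or $S$
splits between the two children of $x$, which gives \eqref{eq:rec}.
The gap follows from $\gamma/(1+\gamma)\ge\gamma/2$. Finally,
$\delta$ is enumerable and $\delta\ge\mu$.
\end{proof}

We enumerate $\beta$ by making \emph{requests} $\beta(u)\ge b$. The
value $\beta(u)$ is the supremum of the requests at $u$, and is zero
if there are none.

The procedure has an integer parameter $k\ge1$ and positive rational
parameters $\Delta,\theta,g,\pi,\eta$. The mass of the target will
grow from $\Delta$ to about $\theta$ in steps of $g$. The parameter
$\pi$ controls rounding, and $\eta$ bounds the fraction diverted. Put
\[
 \pi_j:=2^{j-k}\pi\quad(1\le j\le k),\qquad
 \Lambda:=5+\log(\theta/\Delta).
\]
The parameters are \emph{admissible} if
\begin{gather}
 \pi\le\tfrac14,\qquad\eta\le1,\qquad 28kg\le\Delta\le\theta,
 \qquad 4k\Delta\le1,\label{eq:A1}\\
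 22kg\Lambda<\pi\Delta,\label{eq:A2}\\
 48\pi_1\theta+704(k-1)kg\Lambda\le\eta\Delta.\label{eq:A3}
\end{gather}

\begin{definition}[Sieve]
Fix admissible parameters, a machine $V$ and a string $w\ne\epsilon$,
called the \emph{site}. The \emph{nodes} of the sieve are
\[
 z_j:=w0^{k-j}\quad(0\le j\le k),\qquad y_j:=z_j1\quad(1\le j\le k).
\]
Thus $z_j$ has children $z_{j-1}$ and $y_j$. The \emph{target} is
$x:=z_0$.

A \emph{cell} is a cylinder $C$ with $4k\Delta\le|C|<8k\Delta$. The
cells partition the input space. At stage $t$, the \emph{load} of $C$
is $|C\cap A_x^t|$. The cell is \emph{live} if it meets none of the
sets $A^t_{y_i}$, and \emph{$j$-heavy} if it is live and has load at
least $j\Delta$. Let $H_j^t$ be the union of the $j$-heavy cells.

Start with $a=\Delta$, $f_1=\dots=f_k=0$ and $d=0$. At each stage
$t=0,1,\dots$ do the following.
\begin{enumerate}
\item If $2\mu_t(w)>a$, stop. The run is \emph{abandoned}.
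\item Put $b(x):=a$. For $j=1,\dots,k$ in turn, put
\[
 b(y_j):=f_j+2\mu_t(y_j),\qquad v_j:=b(z_{j-1})+b(y_j)+g.
\]
If $j\le d$, let $b(z_j):=v_j$. Otherwise let $b(z_j)$ be the least
integer power of $1+\pi_j$ that is at least $v_j$. Request
$\beta(u)\ge b(u)$ at every node $u$.
\item The stage \emph{agrees} if $\big||A_u^t|-b(u)\big|\le g$ at
every node $u$. If it does not agree, do nothing more. If it agrees
and $d>0$, reset $d:=0$ and do nothing more. If it agrees and $d=0$,
it is an \emph{inspection}, and we take the first applicable action
below.
\begin{enumerate}
\item If $a\ge\theta$, stop. The run is \emph{completed}.
\item If $|H_j^t\cap(A^t_{z_j}\setminus A^t_x)|>6kg$ for some
$1\le j\le k$, take the least such $j$. Add $b(z_i)-v_i$ to $f_i$ for
every $i\le j$, and set $d:=j$. This starts a \emph{drain at level
$j$}, which ends at the next agreeing stage.
\item Otherwise add $g$ to $a$. The stage is a \emph{feeding}.
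\end{enumerate}
\end{enumerate}
\end{definition}

The values $b(u)$ never decrease. In particular, when a drain
switches off rounding, the amounts added to the $f_i$ replace what
rounding had contributed. Loads never decrease, and a cell that
ceases to be live stays dead. We always have $a<\theta+g\le2\theta$.

The next lemma rests on a balance between levels. The bound on the
cost of a drain doubles from each level to the next, while the bound
on the number of cells that can cause one halves.

\begin{lemma}\label{lem:count}
For every machine $V$, a run of the sieve has the following
properties.
\begin{enumerate}
\item[(i)] At all times $\sum_jf_j\le\eta a$, and the requests made
so far have weight at most $8a\le16\theta$.
\item[(ii)] Only finitely many stages agree.
\item[(iii)] No cell is $(k+1)$-heavy at an inspection.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $b(z_j)\ge b(z_{j-1})+b(y_j)$, the requests have weight $b(w)$.
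As long as $\sum_jf_j\le\eta a$, step 2 gives
\begin{equation}\label{eq:mass}
 b(w)\le\prod_j(1+\pi_j)\Big(a+\sum_jf_j+2\mu_t(w)+kg\Big)\le8a.
\end{equation}
The $f_j$ change only at inspections, so we use induction on these.
Fix an inspection $T$, and assume that \eqref{eq:mass} has held up to
and including stage $T$. Let $N_j$ count the cells that are $j$-heavy
at some inspection up to and including $T$. Since
$|A_x^T|\le a+g\le3\theta$,
\begin{equation}\label{eq:N1}
 N_1\le3\theta/\Delta.
\end{equation}
We claim that
\begin{equation}\label{eq:Nj}
 N_{j+1}\le\frac{22kg\Lambda}{\pi_j\Delta}\qquad(1\le j\le k).
\end{equation}

Group the feedings before $T$ into \emph{epochs} according to the
value of $b(z_j)$. This value is non-decreasing and is a power of
$1+\pi_j$ in $[\Delta,16\theta]$. As $\log(1+\pi_j)\ge\pi_j$, the
number $E$ of epochs is at most $\Lambda/\pi_j$. Let $s_1<\dots<s_E$
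be their first feedings, and put $s_{E+1}:=T$. From one feeding to
any later inspection, up to and including the next feeding, $b(x)$
grows by $g$. So $|A_x^t|$ grows by at most $3g$ in that time.

Let $t$ be a feeding in epoch $r$, and let $t'$ be the last feeding
of that epoch. The set $H_j^t\cap(A_x^{s_{r+1}}\setminus A_x^t)$ is
covered by
\[
 H_j^t\cap(A^t_{z_j}\setminus A^t_x),\qquad
 A^{t'}_{z_j}\setminus A^t_{z_j},\qquad
 A_x^{s_{r+1}}\setminus A_x^{t'}.
\]
The first set has measure at most $6kg$, because $t$ is a feeding.
The second has measure at most $2g$, because $b(z_j)$ is the same at
$t$ and $t'$. The third has measure at most $3g$. Therefore
\begin{equation}\label{eq:gain}
 |H_j^t\cap(A_x^{s_{r+1}}\setminus A_x^t)|\le11kg.
\end{equation}

Now let $C$ be $(j+1)$-heavy at an inspection $t^*\le T$. At
inspections up to and including the first feeding, loads are at most
$\Delta+g$. So some feeding precedes $t^*$, and at the last such
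feeding $C$ has load at least $(j+1)\Delta-3g\ge j\Delta$. Let $t$ be
the first feeding at which its load is at least $j\Delta$, and let
$r$ be the epoch of $t$. At stage $t$ the cell is $j$-heavy, with
load at most $j\Delta+3g$. By \eqref{eq:gain}, its load at $s_{r+1}$
is at most
\[
 j\Delta+14kg\le(j+\tfrac12)\Delta.
\]
Hence $C$ gains at least $\Delta/2$ during the periods
$[s_m,s_{m+1}]$ with $m>r$ and $s_m<t^*$. It is $j$-heavy at the
start of each of these periods. Summing over $C$ and applying
\eqref{eq:gain} at $s_1,\dots,s_E$ gives $N_{j+1}\Delta/2\le11kgE$.
This proves \eqref{eq:Nj}.

Next we count drains. Suppose that a drain at level $j$ starts at $t$
and ends at $t'$. At stage $t'$ we have
$b(z_j)=b(x)+\sum_{i\le j}b(y_i)+jg$, so
\[
 \Big|A^{t'}_{z_j}\setminus
 \Big(A_x^{t'}\cup\bigcup_{i\le j}A^{t'}_{y_i}\Big)\Big|
 \le jg+(j+2)g\le4kg.
\]
Also $|A_x^{t'}\setminus A_x^t|\le2g$, since $a$ has not changed. The
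set $H^t_j\cap(A^t_{z_j}\setminus A^t_x)$ has measure greater than
$6kg$, so it must meet some $A^{t'}_{y_i}$. Thus every drain at level
$j$ that ends kills a cell that was $j$-heavy at its start. A drain
that has not ended also had a $j$-heavy cell at its start, and that
cell differs from those killed earlier. So at most $N_j$ drains at
level $j$ start up to and including stage $T$.

Each of them adds at most $\sum_{i\le j}\pi_iv_i\le16\pi_ja$ to
$\sum_if_i$. By \eqref{eq:N1}, \eqref{eq:Nj} and \eqref{eq:A3}, after
stage $T$ we have
\[
 \sum_if_i\le16a\sum_{j=1}^k\pi_jN_j
 \le\frac a\Delta\big(48\pi_1\theta+704(k-1)kg\Lambda\big)
 \le\eta a.
\]
This completes the induction and proves (i). The numbers of feedings
and of drains are bounded, which gives (ii). Finally, \eqref{eq:Nj}
and \eqref{eq:A2} give $N_{k+1}<1$, which is (iii).
\end{proof}

\begin{lemma}\label{lem:complete}
If a run is completed, its target $x$ satisfies
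\[
 2^{-L_V(x)}\le\max\{8k\Delta,\ 2(\lambda_V(x)-\theta+g)\}.
\]
\end{lemma}
\begin{proof}
Let $T$ be the last stage. Suppose that $\Gamma_p\subseteq A_x$ and
$2^{-\ell(p)}>8k\Delta$. Then $\Gamma_p$ is a union of cells, and
they are all live because $A_x$ is disjoint from each $A_{y_i}$. By
Lemma~\ref{lem:count}(iii), each has load below
$(k+1)\Delta\le2k\Delta$ at stage $T$. This is at most half its
measure. Hence
\[
 \tfrac12\,2^{-\ell(p)}\le|A_x\setminus A_x^T|
 \le\lambda_V(x)-(\theta-g).\qedhere
\]
\end{proof}

A run can go on for ever only if the machine is inaccurate or the
prescribed gap is large. For a target of length $n$, the relevant
condition on $V$, $\gamma$ and $\delta$ is
\begin{equation}\label{eq:close}
\begin{aligned}
 \gamma(i)&\le\frac g{16\theta}&&\text{for }n-k\le i<n,\\
 |\lambda_V(u)-\delta(u)|&<\frac g{16\theta}\,\delta(u)
 &&\text{for }n-k\le\ell(u)\le n.
\end{aligned}
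\end{equation}
It holds automatically when $\gamma=0$ and $V$ generates
$\delta\in\U_\delta$.

\begin{lemma}\label{lem:stall}
Let $\delta$ be the $\gamma$-closure of $\beta$. Suppose that, on the
extensions of $w$, the function $\beta$ is given by the requests of a
single run at site $w$, and that this run never stops. Then
\eqref{eq:close} fails.
\end{lemma}
\begin{proof}
At every node, $b(u)$ converges to $\beta(u)\le16\theta$. We have
$\beta(y_j)\ge2\mu(y_j)$, and $\beta(x)\ge2\mu(w)$ because the run is
never abandoned. By Lemma~\ref{lem:closure}, $\delta=\beta$ at $x$
and at each $y_j$. If \eqref{eq:close} holds, then
\[
 \beta(z_j)\ge\beta(z_{j-1})+\beta(y_j)+g
 \ge(1+\gamma(\ell(z_j)))(\beta(z_{j-1})+\beta(y_j)).
\]
Also $\beta(z_j)\ge\beta(x)\ge\mu(z_j)$. By \eqref{eq:rec} and
induction on $j$, we get $\delta=\beta$ at every node. The second
line of \eqref{eq:close} now gives $|\lambda_V(u)-\beta(u)|<g$ at
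every node. So all late stages agree, contradicting
Lemma~\ref{lem:count}(ii).
\end{proof}

We now run many sieves together. A \emph{task} consists of a machine
$V$, a length $n$, and admissible parameters with
$\Delta\ge2^{-(n-k)}$.

\begin{lemma}\label{lem:tasks}
Given a computably enumerable list of tasks with
$\sum\theta\le2^{-10}$, there are a constant $c$ and an enumerable
function $\beta_1$ with the following properties. The function
$\beta_1$ has weight at most $2^{-5}$ and is supported on strings
beginning with $1$. Let $\delta$ be the $\gamma$-closure of any
$\beta$ that equals $\beta_1$ on those strings. Then for every task
satisfying \eqref{eq:close} there is a string $x$ of length $n$ with
\[
 K(x)\le-\log\theta+c,\qquad L_V(x)\ge-\log(8k\Delta).
\]
\end{lemma}
\begin{proof}
Dovetail the following over all tasks. Obtain a site $w$ of length
$n-k$ from a single Kraft--Chaitin allocation shared by all tasks,
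and run the sieve there. Let $a_w$ denote the current or final value
of $a$ in this run. \emph{Discard} the site if the run is abandoned,
or if it is completed and we later find that $2\mu(w)>a_w$. After
discarding a site, obtain a new one for the same task and start
again. All requests remain in force, and together they define
$\beta_1$.

The discarded sites are pairwise incomparable and have
$a_w<2\mu(w)$. Each task has at most one other site. So at any
moment, counting also a site that is being asked for,
\[
 \sum_wa_w\le2\mu(\epsilon)+2\sum\theta\le2^{-8}.
\]
Since $2^{-\ell(w)}\le\Delta\le a_w$, the allocation never fails. By
Lemma~\ref{lem:count}(i), $\beta_1$ has weight at most $2^{-5}$.

A completed run has $\theta\le a_w$. Assigning to each target of a
completed run the value $\theta$ of its task therefore defines an
enumerable function of sum at most $1$. The coding theorem gives
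$K(x)\le-\log\theta+c$ for all these targets.

Now fix a task satisfying \eqref{eq:close}. Each site it discards has
$\mu(w)>\Delta/2$, so it has a last site. The run there is not
abandoned, and by Lemma~\ref{lem:stall} it is completed. As the site
is never discarded, $2\mu(w)\le a_w$. Lemma~\ref{lem:closure} gives
$\delta(x)=a_w<\theta+g$ at its target, and \eqref{eq:close} then
gives $\lambda_V(x)\le\theta+2g$. By Lemma~\ref{lem:complete},
$2^{-L_V(x)}\le\max\{8k\Delta,6g\}=8k\Delta$.
\end{proof}

\section{Not every universally dominant prior has an optimal
generator}\label{sec:main}

In this section $\gamma=0$, and sieves with $k=1$ suffice. Given
positive rationals $\Delta\le\theta\le\frac14$ and $\eta\le1$, the
choice
\begin{equation}\label{eq:std}
 k=1,\qquad\pi=\frac{\eta\Delta}{48\theta},\qquad
 g=\frac{\pi\Delta}{28\lceil\Lambda\rceil}
\end{equation}
is admissible. We first place infinitely many such sieves one after
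another.

\begin{lemma}\label{lem:sequence}
There is an enumerable $\beta_0$ of weight at most $\frac18$,
supported on strings beginning with $0$, with the following property.
If $\delta$ is the $0$-closure of any $\beta$ that equals $\beta_0$
on those strings, then every generator of $\delta$ lacks a program
for some computable sequence.
\end{lemma}
\begin{proof}
Dovetail the following construction over all $e$. Put
\[
 x_0:=0^{e+1}1,\qquad\theta_i:=\mu_i(x_0)+2^{-e-11},\qquad
 \theta_\infty:=\lim_i\theta_i.
\]
In round $i=1,2,\dots$ use the machine $V_e$ and the parameters
\eqref{eq:std} with $\theta=\theta_i$, $\Delta=2^{-i}\theta_1$ and
$\eta=2^{-i}$. Write $g_i$ for the resulting $g$. Run the sieve at
the sites $x_{i-1}0^m1$, $m=0,1,\dots$, moving to the next site
whenever a run is abandoned. If a run is completed, call its site
$w_i$, put $x_i:=w_i0$ and begin round $i+1$. The requests of all
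these runs define $\beta_0$.

We bound the sum of $\beta_0$ over a prefix-free set of extensions of
$x_0$, using Lemma~\ref{lem:count}(i). Different runs have different
nodes, and there are four kinds of contribution.
\begin{itemize}
\item The abandoned sites are pairwise incomparable, and the run at
such a site $w$ contributes at most $8a\le16\mu(w)$. Together they
contribute at most $16\theta_\infty$.
\item At most one run never stops. It contributes at most
$16\theta_\infty$.
\item The strings $w_i$ and $x_i$ lie on one path, so they contribute
at most $16\theta_\infty$.
\item The strings $w_i1$ are pairwise incomparable and satisfy
$\beta_0(w_i1)\le2^{1-i}\theta_\infty+2\mu(w_i1)$. Hence
$\sum_i\beta_0(w_i1)\le4\theta_\infty$.
\end{itemize}
The sum of $\theta_\infty$ over all $e$ is at most $2^{-9}$, so
$\beta_0$ has weight at most $52\cdot2^{-9}<\frac18$.

Suppose that $V_e$ generates $\delta$. By Lemma~\ref{lem:stall},
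every run for $e$ stops. A site abandoned in round $i$ has
$\mu(w)>2^{-i-1}\theta_1$, so there are finitely many of these. Every
round therefore ends, and the $x_i$ are prefixes of a computable
sequence $\omega$.

We claim that $\limsup_i\delta(x_i)\le\theta_\infty$. Consider the
strings obtained by flipping the last bit of a prefix of $\omega$.
They form a prefix-free set. So the sum $\sigma_i$ of $\delta$ over
those that extend $x_i$ tends to zero. A prefix-free set of
extensions of $x_i$ contains at most one prefix of $\omega$, and its
other members contribute at most $\sigma_i$ to the sum defining
$\delta(x_i)$. On prefixes of $\omega$ extending $x_0$ we have
$\mu\le\theta_\infty$, and $\beta$ vanishes except at the $w_m$ and
$x_m$ with $m\ge1$. There
\[
 \beta(x_m)\le\beta(w_m)
 \le(1+2^{-m})\big(\theta_m+2g_m+\beta(w_m1)\big),
\]
and the right-hand side tends to $\theta_\infty$. This proves the
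claim.

Lemma~\ref{lem:complete} now gives
\[
 2^{-L_{V_e}(x_i)}\le
 \max\{2^{3-i}\theta_1,\ 2(\delta(x_i)-\theta_i+g_i)\}
 \longrightarrow0.
\]
Hence $V_e$ has no program for $\omega$.
\end{proof}

\begin{theorem}\label{thm:main}
There is a universally dominant enumerable semimeasure $\delta$ such
that every generator $V$ of $\delta$ has the following properties.
\begin{enumerate}
\item[(a)] Some computable sequence has no program on $V$.
\item[(b)] There is a constant $c_V$ such that, for every
sufficiently large $n$, some string $x$ of length $n$ satisfies
\[
 K(x)\le K(n)+c_V\qquad\text{and}\qquad L_V(x)\ge n-4.
\]
\end{enumerate}
In particular, $\U_{\rm opt}\subsetneq\U_\delta$.
\end{theorem}
\begin{proof}
For each $e$, and each $p$ on which the reference prefix machine
outputs a number $n$, put
\[
 \theta=2^{-e-\ell(p)-11},\qquad\Delta=2^{-(n-1)},\qquad\eta=1.
\]
If $\Delta\le\theta$, list the task with machine $V_e$, length $n$
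and parameters \eqref{eq:std}. Kraft's inequality gives
$\sum\theta\le2^{-10}$. Take $\beta_1$ from Lemma~\ref{lem:tasks} and
$\beta_0$ from Lemma~\ref{lem:sequence}. Their sum has weight at most
$\frac14$. Let $\delta$ be its $0$-closure. Then
$\delta\in\U_\delta$, and (a) holds.

Let $V_e$ generate $\delta$, and take $p$ with output $n$ and length
$K(n)$. For large $n$ we have $e+K(n)+11\le n-1$, so the task is
listed. Lemma~\ref{lem:tasks} gives a string $x$ of length $n$ with
$K(x)\le K(n)+e+11+c$ and $L_V(x)\ge-\log(8\Delta)=n-4$.
\end{proof}

By dominance, $V$ prints the sequence in (a) with positive
probability. The set of inputs on which it does so nevertheless
contains no cylinder. Lemma~\ref{lem:copy} and the inequality
$K(x)\ge K(\ell(x))-O(1)$ show that only the constants in (b) can be
improved.

\section{The logarithmic loss cannot be avoided}\label{sec:log}

A gap lets the machine hold inputs back during a drain, and so does a
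tolerance for error. Sieves with many levels deal with both.

\begin{theorem}\label{thm:lower}
Let $\gamma\ge0$ be enumerable with $\sum_n\gamma(n)\le\frac12$.
There are $\delta\in\U_\delta$ with gap $\gamma/2$ and a constant $c$
such that the following holds. For every machine $V$ there is $n_V$
such that, if $n\ge n_V$, $40\le k\le n/3$ and
\begin{align*}
 \gamma(i)&\le2^{-k}&&\text{for }n-k\le i<n,\\
 |\lambda_V(u)-\delta(u)|&<2^{-k}\delta(u)
 &&\text{for }n-k\le\ell(u)\le n,
\end{align*}
then some string $x$ of length $n$ satisfies
\[
 L_V(x)\ge K(x)+k-4\log k-c.
\]
\end{theorem}
\begin{proof}
For each $e$, and each $p$ on which the reference prefix machine
outputs a pair $(n,k)$ with $k\ge40$, put
\[
 \theta=2^{-e-\ell(p)-11},\quad g=2^{4-k}\theta,\quad
 \Delta=2^{11}k^3g,\quad\pi=\tfrac14,\quad\eta=1.
\]
For $k\ge40$ we have $4k\Delta=2^{17-k}k^4\theta\le\theta$, and
\eqref{eq:A1} follows. Since $\Lambda\le2k$,
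\begin{gather*}
 22kg\Lambda\le44k^2g<\pi\Delta,\\
 48\pi_1\theta+704(k-1)kg\Lambda\le\tfrac32g+1408k^3g\le\Delta.
\end{gather*}
So the parameters are admissible. List them as a task for $V_e$ and
$n$ whenever $\Delta\ge2^{-(n-k)}$. Again $\sum\theta\le2^{-10}$. Let
$\delta$ be the $\gamma$-closure of the function $\beta_1$ from
Lemma~\ref{lem:tasks}.

Let $V=V_e$, and take a shortest $p$ with output $(n,k)$, where
$40\le k\le n/3$. Then $\ell(p)=O(\log n)$ uniformly in $k$. For
large $n$ this gives $\theta\ge2^{-n/3}$, so
$\Delta\ge2^{-k}\theta\ge2^{-(n-k)}$ and the task is listed. As
$g/(16\theta)=2^{-k}$, the hypotheses of the theorem are exactly
\eqref{eq:close}. We obtain a string $x$ of length $n$ with
$K(x)\le-\log\theta+O(1)$ and
\[
 L_V(x)\ge-\log(8k\Delta)=-\log\theta+k-4\log k-18.
\]
The constant in $O(1)$ does not depend on the task.
\end{proof}

Our first application matches the leading term of
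Corollary~\ref{cor:upper}.

\begin{corollary}\label{cor:gap}
There is $\delta\in\U_\delta$ satisfying the gap inequality
\eqref{eq:wsh} such that, for every generator $V$ of $\delta$ and
every sufficiently large $n$, some string $x$ of length $n$ has
\[
 L_V(x)\ge K(x)+K(n)-6\log K(n)-O(1).
\]
In particular, $L_V(x)\ge\Km(x)+\log n-6\log\log n-O(1)$ for
infinitely many $x$, where $n=\ell(x)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lower} with $\gamma(n)=2^{-K(n)-1}$. Choose an
integer $c_0\ge0$ with $K(n)\le K(n-i)+2\log i+c_0$ for
$1\le i\le n$, and put
\[
 k:=K(n)-2\lceil\log K(n)\rceil-c_0.
\]
For large $n$ we have $40\le k\le n/3$, and $K(n-i)\ge k$ for
$1\le i\le k$. So the theorem applies and gives the first claim. For
the second, take $n$ with $K(n)\ge\log n$ and use $K(n)=O(\log n)$.
\end{proof}

Our second application drops exactness. Short programs can always be
restored by mixing in a small multiple of $M$. In the worst case,
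little more can be done.

\begin{corollary}\label{cor:approx}
Say that $V$ is \emph{$k$-accurate} for $\delta$ if
$|\lambda_V(u)-\delta(u)|<2^{-k}\delta(u)$ for all but finitely many
$u$.
\begin{enumerate}
\item[(a)] For every $\delta\in\U_\delta$ there is $c$ such that, for
every integer $k\ge1$, some $k$-accurate machine $V$ has
$\Km_V\le\Km+k+c$.
\item[(b)] There are $\delta\in\U_\delta$ and $c$ such that, for
every integer $k\ge40$, every $k$-accurate machine $V$ has
\[
 L_V(x)\ge\Km(x)+k-4\log k-c
\]
for some $x$ of every sufficiently large length. For this $\delta$,
no optimal machine satisfies $\lambda_V(u)/\delta(u)\to1$ as
$\ell(u)\to\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), choose an integer $c\ge1$ with $M<2^c\delta$. Let $V$ read
$k+c$ bits, and then run $U$ if they are all zero and a generator of
$\delta$ otherwise. On non-empty strings,
$|\lambda_V-\delta|=2^{-k-c}|M-\delta|<2^{-k}\delta$.

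For (b), apply Theorem~\ref{thm:lower} with $\gamma=0$ and use
$\Km\le K+O(1)$. If $\lambda_V/\delta\to1$, then $V$ is $k$-accurate
for every $k$, so $L_V-\Km$ is unbounded above.
\end{proof}

\section{Conclusions}

The equivalence between universal mixtures and Solomonoff priors does
not extend to all universally dominant priors when optimal machines
are admitted. It still fails if we ask only that the machine have a
program for each computable sequence. For a suitable dominant prior,
every generator must essentially spell out some of the simplest
strings of each large length.

Wood, Sunehag and Hutter asked what is gained from the additional
properties of Solomonoff priors. For description length in Levin's
model we now have a quantitative answer. Their gap inequality, by
itself, reduces the worst-case loss from about $n$ bits to about
$\log n$ bits. Our results make no claim about prediction error.

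Three questions remain. Corollaries~\ref{cor:upper} and~\ref{cor:gap}
differ in their $\log\log n$ terms, and we have not determined the
correct one. We do not know whether a universally dominant prior
satisfying \eqref{eq:wsh} must have a generator with a program for
every computable sequence. It would also be useful to describe
$\U_{\rm opt}$ without reference to machines.

\begin{small}
\begin{thebibliography}{99}
\bibitem{BS} G.~Barmpalias and A.~Shen. G\'acs--Ku\v{c}era's theorem
revisited by Levin. arXiv:2111.00516, 2021.
\bibitem{Day} A.~R. Day. Increasing the gap between descriptional
complexity and algorithmic probability. \emph{Transactions of the
American Mathematical Society}, 363:5577--5604, 2011.
\bibitem{DH} R.~G. Downey and D.~R. Hirschfeldt. \emph{Algorithmic
Randomness and Complexity}. Springer, 2010.
\bibitem{Gac} P.~G\'acs. On the relation between descriptional
complexity and algorithmic probability. \emph{Theoretical Computer
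Science}, 22:71--93, 1983.
\bibitem{HH} T.~S. Han and M.~Hoshi. Interval algorithm for random
number generation. \emph{IEEE Transactions on Information Theory},
43:599--611, 1997.
\bibitem{Lev} L.~A. Levin. On the notion of a random sequence.
\emph{Soviet Mathematics Doklady}, 14:1413--1416, 1973.
\bibitem{LV} M.~Li and P.~Vit\'anyi. \emph{An Introduction to
Kolmogorov Complexity and Its Applications}. Springer, 3rd edition,
2008.
\bibitem{Sol} R.~J. Solomonoff. A formal theory of inductive
inference, parts I and II. \emph{Information and Control}, 7:1--22
and 224--254, 1964.
\bibitem{Ste} T.~F. Sterkenburg. A generalized characterization of
algorithmic probability. \emph{Theory of Computing Systems}, 2017.
Numbering as in arXiv:1508.05733.
\bibitem{WSH} I.~Wood, P.~Sunehag and M.~Hutter. (Non-)equivalence of
universal priors. arXiv:1111.3854, 2011.
\bibitem{You} N.~Young. Hierarchical Solomonoff induction: an
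unbounded machine learning model. arXiv:2608.01005, 2026.
\bibitem{ZL} A.~K. Zvonkin and L.~A. Levin. The complexity of finite
objects and the development of the concepts of information and
randomness by means of the theory of algorithms. \emph{Russian
Mathematical Surveys}, 25(6):83--124, 1970.
\end{thebibliography}
\end{small}

\end{document}
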